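# Instability of Unique Tensor Decompositions, with Applications to the Limits of Polynomial Identifiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bhaskara, Charikar and Vijayaraghavan showed that a tensor decomposition satisfying Kruskal's inequality is robustly unique: an error $\varepsilon$ in the tensor moves the terms by $O(\varepsilon)$. We ask how much robustness follows from uniqueness alone. The answer, for real $3$-tensors of rank $R$, is that the terms move by $O(\varepsilon^{1/L})$, where the worst value of $L$ is $2^{R^{2-o(1)}}$. The extremal decompositions are polynomially bounded, and two of their factor matrices have robust Kruskal rank $\Omega(R)$.

It follows that an identifiable three-view mixture with $R$ components, all of whose parameters are at least $1/\mathrm{poly}(R)$, can require $2^{2^{R^{2-o(1)}}}$ samples to be learned to inverse polynomial accuracy.

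The main tool is a realization theorem. The real solutions of any system of $N$ elementary quadratic equations correspond one to one with the $R$-term decompositions of a tensor, where $R=N^{1/2+o(1)}$.

## 1 Introduction

A statistical model is identifiable if its distribution determines its parameters. For many latent variable models, identifiability is proved by showing that a moment tensor has only one low rank decomposition [AMR09]. The usual tool is Kruskal's theorem [Kru77]. Such a proof concerns the exact tensor, whereas samples give only an approximation to it.

Bhaskara, Charikar and Vijayaraghavan [BCV13] closed this gap for Kruskal's theorem. Under a quantitative form of its hypothesis, they showed that nearby tensors have nearby decompositions, and deduced that polynomially many samples suffice. Kruskal's inequality, however, is far from necessary for uniqueness [CO12, LP23]. This leads to the following question.

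> Is robustness a consequence of Kruskal's inequality, or of uniqueness itself? If we know only that a decomposition is unique, how unstable can it be?

We determine the worst case, up to a lower order term in the top exponent.

### 1.1 Unique Decompositions and their Stability

Let $T=\sum_{s=1}^R A_s\otimes B_s\otimes C_s$, and let $k_A,k_B,k_C$ be the robust Kruskal ranks of the three factor matrices. The theorem of [BCV13] assumes that the factors are bounded and that
$$k_A+k_B+k_C\ge 2R+2. \tag{1}$$
It concludes that every bounded $R$-term decomposition whose sum is $\varepsilon$-close to $T$ has terms within $\mathrm{poly}\cdot\varepsilon$ of the given ones.

Suppose we replace (1) by what Kruskal deduces from it, namely uniqueness. Real algebraic geometry still gives a bound of the form $O(\varepsilon^{1/L})$, and a short argument shows that $L=2^{O(R^2)}$ suffices in every dimension. That argument treats the decomposition as an arbitrary polynomial system in $O(R^2)$ unknowns, so one might expect it to be very wasteful. Our main result is that it is essentially tight.

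**Informal Theorem.** *There are two tensors at distance $2^{-2^{R^{2-o(1)}}}$, each having a unique rank $R$ decomposition, whose decompositions are at distance at least $1/2$. Both decompositions are polynomially bounded and have $k_A,k_B=\Omega(R)$ and $k_C\ge2$. The worst exponent $L$ of a unique rank $R$ decomposition is $2^{R^{2-o(1)}}$.*

**Why are the known encodings not enough?** Unstable polynomial systems are easy to write down, and polynomial systems can be encoded in tensor rank [SS16, Shi16a]. Two obstacles remain. First, those encodings spend at least one rank one term on each unknown, while we must fit almost $R^2$ unknowns into $R$ terms. Second, they are designed to preserve the existence of a solution, while we must preserve its uniqueness. The two requirements conflict. The natural way to store many unknowns is a matrix $X$ placed in one slice, as $X\otimes c$. But a matrix of rank at least two has infinitely many shortest decompositions.

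### 1.2 Latent Variable Models

In a three-view mixture, a hidden label $s\in[R]$ is drawn with probability $w_s$. Three symbols are then drawn independently from distributions that depend on $s$. The joint law is a tensor with $R$ terms, and our examples can be put in this form.

**Informal Theorem.** *There is an identifiable three-view mixture with $R$ components, with all parameters at least $1/\mathrm{poly}(R)$, such that ruling out the models at distance $\eta$ from it takes $(1/\eta)^{2^{R^{2-o(1)}}}$ samples, for every $\eta\le1/\mathrm{poly}(R)$. Whenever the joint law has a unique decomposition, $O\big((1/\eta)^{2^{O(R^2)}}\big)$ samples suffice.*

No component of this mixture is rare, and no two components are close to each other in any view.

### 1.3 Overview of the Proof

**Compressing equations.** We store $N$ scalar unknowns in a matrix of side about $\sqrt N$. Checking the equations requires entrywise products, whereas a low rank factorization performs matrix products. Using sets without three-term progressions, we compute an entrywise product with $N^{o(1)}$ matrix operations. This turns the system into a matrix completion problem with a constant number of blocks, each of side $N^{1/2+o(1)}$.

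**Hiding blocks without losing uniqueness.** Adjoining a rank one slice to a tensor costs one term, and allows multiples of that slice to be added freely to the parallel slices. We use this in two modes to hide the unknown blocks. The slices are chosen so that the terms all have different third factors, and so that each hidden block can be filled in exactly one way. A basis exchange argument then describes every $R$-term decomposition of the resulting tensor.

### 1.4 Related Work

The closest work is [BCV13]. Kruskal's condition has since been weakened [LP23], made algorithmic [Siv26], and shown to determine the border rank [BL26]. These results concern sufficient conditions for good behaviour. The condition number of [Van17, BV18] measures the first order sensitivity of a decomposition. Our question concerns the order of growth at unique decompositions where that number is infinite. We know of no earlier bounds on the worst case.

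For mixtures, sample lower bounds that are singly exponential in $R$ are well known [MV10]. For strongly identifiable one-dimensional mixtures, the optimal exponent of $1/\eta$ is linear in $R$ [HK18]. Ho and Nguyen [HN19] relate slow rates of estimation to systems of polynomial equations.

Several of our ingredients are borrowed.

- Adjoining rank one slices goes back to Hopcroft and Kerr [HK71], and underlies the reductions in [Has90, Der16, SS16, Shi16a].
- Step 3 in Section 3.4 is a block version of Shitov's encoding of equations by rank three completion [Shi16a]. Shitov also proved a universality theorem for the set of nonnegative factorizations of a matrix [Shi16b], which is similar in spirit to Theorem 2.7.
- Extracting $n^{2-o(1)}$ independent products from a matrix product, and using Behrend's sets [Beh46] to isolate products, are classical ideas [RS78, Str87, CW90].
- Repeated powering is the standard example of a large Łojasiewicz exponent [Kol99]. Our upper bound rests on a theorem of Gwoździewicz [Gwo99].

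## 2 Preliminaries and statement of results

### 2.1 Notation and Definitions

Tensors are real and have order three. Their three modes are indexed by *rows*, *columns* and *slices*. Unmarked norms are Euclidean or Frobenius. We write $A_s$ for the $s$th column of $A$, and $[A\ B\ C]=\sum_sA_s\otimes B_s\otimes C_s$. The Khatri–Rao product $B\odot C$ has columns $B_s\otimes C_s$. The degrees and coefficients hidden in $\mathrm{poly}(\cdot)$ are absolute constants.

**Definition 2.1 (Decompositions).** An *$R$-term decomposition* of $T$ is an unordered list $\mathcal D=\{D_1,\dots,D_R\}$ of tensors of rank at most one with sum $T$. It is *$\rho$-bounded* if it has factor matrices whose columns have length at most $\rho$. It is *unique* if $T\neq0$ and $T$ has no other $R$-term decomposition. We put
$$\operatorname{dist}(\mathcal D,\mathcal D')=\min_{\pi\in S_R}\max_s\|D_s-D'_{\pi(s)}\|.$$

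**Definition 2.2 (Robust Kruskal rank [BCV13]).** $\text{K-rank}_\tau(A)$ is the largest $k$ such that any $k$ columns of $A$ form a matrix with $\sigma_k\ge1/\tau$.

**Definition 2.3 (Stability exponent).** Let $T$ have a unique $R$-term decomposition $\mathcal D$. Its *stability exponent* $\operatorname{se}(T)$ is the infimum of the $\lambda>0$ with the following property. For each $\rho$ there is a constant $K$ such that
$$\operatorname{dist}(\mathcal D,\mathcal D')^{\lambda}\le K\,\|T-T'\| \tag{2}$$
for every $\rho$-bounded $R$-term decomposition $\mathcal D'$ of any tensor $T'$. We write $\operatorname{se}(R)$ for the supremum of $\operatorname{se}(T)$ over tensors of any format having a unique decomposition with at most $R$ terms.

In this language, Theorem 2.6 of [BCV13] gives $\operatorname{se}(T)=1$ under (1).

**Definition 2.4 (Systems).** An *$n\times n$ system* is a finite list of equations in unknown real $n\times n$ matrices, in which every unknown occurs. Each equation is either a *gate* $X_d=X_aX_b+X_c$, or has the form $X_a=\Gamma$ for a *constant* $\Gamma$. A *scalar system* has $n=1$. A solution is *$H$-bounded*, where $H\ge1$, if all its entries have absolute value at most $H$.

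### 2.2 Results

**Theorem 2.5 (Unstable unique decompositions).** *There is an absolute constant $\delta>0$ with the following property. For every large $N$ there are an integer $R$ with $\sqrt N\le R\le\sqrt N\,2^{O(\sqrt{\log N})}$, and tensors $T_t$ $(t\in[-1,1])$ of format $O(R)\times O(R)\times O(1)$, such that with $L=3^N$:*

*(a) Each $T_t$ has a unique $R$-term decomposition $\mathcal D_t$. It has $\mathrm{poly}(R)$-bounded factor matrices $A,B,C$ which satisfy, for some $\tau=\mathrm{poly}(R)$,*
$$\text{K-rank}_\tau(A)\ge\delta R,\qquad \text{K-rank}_\tau(B)\ge\delta R,\qquad \text{K-rank}_\tau(C)\ge2. \tag{3}$$

*(b) $T_0$ has integer entries, and $T_t$ is obtained by adding $t^L$ to one of them.*

*(c) $\operatorname{dist}(\mathcal D_t,\mathcal D_0)\ge|t|$.*

**Theorem 2.6 (Stability from uniqueness).** *If $T$ has a unique $R$-term decomposition, then (2) holds with $\lambda=5^{3R^2}$, whatever the format of $T$.*

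Theorem 2.5 gives $\operatorname{se}(T_0)\ge3^N$. Given a large bound $R$ on the number of terms, apply it with $N=\lfloor R^2\,2^{-c\sqrt{\log R}}\rfloor$ for a large constant $c$. The two theorems then give
$$2^{\,R^2/2^{O(\sqrt{\log R})}}\ \le\ \operatorname{se}(R)\ \le\ 5^{3R^2}.$$

Theorem 2.5 is a special case of the following result.

**Theorem 2.7 (Realization).** *Let $\Sigma$ be a scalar system with $N$ equations, where $N$ is large. There are an integer $R$ with $\sqrt N\le R\le\sqrt N\,2^{O(\sqrt{\log N})}$, a tensor $T$ of format $O(R)\times O(R)\times O(1)$, and a bijection $x\mapsto\mathcal D(x)$ from the real solutions of $\Sigma$ to the $R$-term decompositions of $T$, with these properties.*

*(i) Each constant of $\Sigma$ occupies one entry of $T$. The other entries are integers of size $\mathrm{poly}(R)$. Nothing else in $T$ or $R$ depends on the values of the constants.*

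*(ii) If $x$ is $H$-bounded, then $\mathcal D(x)$ has $\mathrm{poly}(R,H)$-bounded factor matrices satisfying (3) with $\tau=\mathrm{poly}(R,H)$.*

*(iii) Each coordinate of $x$ is an entry of a term of $\mathcal D(x)$. If $x$ and $x'$ are solutions, possibly for different values of the constants, then $\operatorname{dist}(\mathcal D(x),\mathcal D(x'))\ge\min\{1,\|x-x'\|_\infty\}$.*

The realization theorem also shows how numerous, and how large, decompositions can be.

**Corollary 2.8.** *A nonzero tensor with finitely many $R$-term decompositions has at most $5^{3R^2}$ of them, and for infinitely many $R$ the number can be $2^{R^{2-o(1)}}$. There are also integer tensors with entries of size $\mathrm{poly}(R)$ whose unique $R$-term decomposition has a term of norm at least $2^{2^{R^{2-o(1)}}}$.*

A *three-view model* consists of weights $w_s\ge0$ summing to one, and of distributions $\mu_s^{(1)},\mu_s^{(2)},\mu_s^{(3)}$ on three finite alphabets, for $s\in[R]$. Its *law* is $\sum_sw_s\,\mu_s^{(1)}\otimes\mu_s^{(2)}\otimes\mu_s^{(3)}$. It is *identifiable* if every $R$-component model with the same law is a relabelling of it. Two models are *$\eta$-far* if, under every relabelling, some parameter differs by at least $\eta$.

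**Theorem 2.9 (Sample complexity of identifiable mixtures).** *Let $N$ be large, and let $R$ and $L$ be as in Theorem 2.5. There is an identifiable three-view model $\mathcal M$ with $R$ components and alphabets of size $O(R),O(R),O(1)$. Its parameters are all at least $1/\mathrm{poly}(R)$, and its three matrices of distributions satisfy (3) with $\tau=\mathrm{poly}(R)$.*

*For every $0<\eta\le1/\mathrm{poly}(R)$ there is an $\eta$-far model with the same properties, which cannot be distinguished from $\mathcal M$ with success probability $2/3$ from fewer than $\frac13\eta^{-L/2}$ samples.*

*Conversely, if the law of a model has a unique $R$-term decomposition, then $O(\eta^{-2\cdot5^{3R^2}})$ samples distinguish the model from all $\eta$-far ones. The implied constant depends on the model.*

The standard facts that we use are collected in Appendix A.

## 3 Tensors with Prescribed Decompositions

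This section proves Theorem 2.7. We pass through the following problem.

**Definition 3.1 (Block completion).** Let $r=3n$, and consider matrices divided into $n\times n$ blocks. The first three row blocks and the first three column blocks meet in an $r\times r$ submatrix, called the *anchor*. A *block completion problem* prescribes the values of some *known* blocks. The anchor is known and equals $I_r$. A *solution* is a pair of matrices $U,V$ with $r$ columns, each having $I_r$ as its first $r$ rows, such that $UV^{\mathsf T}$ takes the prescribed values.

**Lemma 3.2 (Compression lemma).** *Let $\Sigma$ be a scalar system with $N$ equations. There is a block completion problem with $O(1)$ blocks, whose side $n$ is divisible by $3$ and satisfies $\sqrt N\le n\le\sqrt N\,2^{O(\sqrt{\log N})}$, and there is a bijection $x\mapsto(U,V)$ between the solutions of the two problems, such that:*

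*(a) each coordinate of $x$ is an entry of $U$, in a fixed position;*

*(b) if $x$ is $H$-bounded, then the entries of $U$ and $V$ have size $\mathrm{poly}(N,H)$;*

*(c) each constant of $\Sigma$ occupies one known entry, the other known entries are $0$ or $\pm1$, and nothing else in the problem depends on the values of the constants.*

**Outline.** We assume Lemma 3.2 until Section 3.4, where it is proved. Section 3.1 gives a general lemma about adjoining slices. Section 3.2 builds the tensor, and Section 3.3 finishes the proof of Theorem 2.7.

### 3.1 A Rigid Substitution Lemma

The usual substitution argument shows that *some* shortest decomposition uses the adjoined slices as terms. We need a condition under which *every* one does.

**Lemma 3.3 (Rigid substitution).** *Let $S\in\mathcal X\otimes\mathcal Y\otimes\mathcal Z$. Let $w_j=b_j\otimes h_j$, $j\in[\mu]$, be linearly independent elements of $\mathcal Y\otimes\mathcal Z$, with span $W$. Let $\mathcal C$ be a set of $r$ nonzero, pairwise non-parallel vectors of $\mathcal Z$, none parallel to any $h_j$. Suppose that:*

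1. *every rank one element of $W$ is a multiple of some $w_j$;*
2. *in every $r$-term decomposition of every tensor in $S+\mathcal X\otimes W$, the terms are nonzero and the third factors are the vectors of $\mathcal C$, up to order and scale.*

*Then every $(\mu+r)$-term decomposition of*
$$T=S+\sum_je_j\otimes w_j\ \in\ (\mathcal X\oplus\mathbb R^\mu)\otimes\mathcal Y\otimes\mathcal Z$$
*consists of terms $(e_j+u_j)\otimes w_j$ with $u_j\in\mathcal X$, one for each $j$, and of $r$ terms in $\mathcal X\otimes\mathcal Y\otimes\mathcal Z$.*

*Proof.* Write the terms as $(a_s+n_s)\otimes y_s\otimes c_s$, with $a_s\in\mathcal X$ and $n_s\in\mathbb R^\mu$. Then
$$\sum_sn_s\otimes y_s\otimes c_s=\sum_je_j\otimes w_j. \tag{4}$$
Since the $w_j$ are independent, the $n_s$ span $\mathbb R^\mu$.

Let $J$ index any basis among the $n_s$. There is a linear map $\mathcal X\oplus\mathbb R^\mu\to\mathcal X$ which fixes $\mathcal X$ and kills $a_s+n_s$ for $s\in J$. It sends $T$ into $S+\mathcal X\otimes W$ and leaves $r$ terms. By hypothesis 2, the vectors $c_s$ with $s\notin J$ are those of $\mathcal C$, up to scale.

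Now fix $J$, and write $n_k=\sum_{s\in J}\gamma_{sk}n_s$ for $k\notin J$. If $\gamma_{sk}\ne0$, then exchanging $s$ for $k$ gives another basis. The complements of both bases give $\mathcal C$, so $c_s$ is nonzero and parallel to $c_k$. In particular, each $s$ has at most one such $k$.

Apply to (4) the functional dual to $n_s$ in the basis $J$. This shows that
$$y_s\otimes c_s+\sum_{k\notin J}\gamma_{sk}\,y_k\otimes c_k$$
is a nonzero element of $W$. If some $\gamma_{sk}\neq0$, this element has rank one and its $\mathcal Z$-factor is parallel to a vector of $\mathcal C$. That contradicts hypothesis 1. Hence $n_k=0$ for all $k\notin J$.

By (4), the matrices $y_s\otimes c_s$ with $s\in J$ now form a basis of $W$. By hypothesis 1 they are the $w_j$, after reordering and rescaling. Then (4) shows that the corresponding $n_s$ are the $e_j$. ∎

### 3.2 Building the Tensor

Fix the completion problem given by Lemma 3.2. Write $n=3m$ and identify each block $\mathbb R^n$ with $\mathbb R^m\otimes\mathbb R^3$. We call the rows and columns of this problem *old*. Let $z_1,z_2,\dots$ be the unit vectors of the third mode.

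Define a tensor $S_0$ on the old rows and columns. Slice $1$ contains the known blocks. Slice $2$ contains $\Lambda=\operatorname{diag}(1,\dots,r)$ on the anchor. All other entries are zero. The *hidden blocks* are the unknown blocks of slice $1$, and the blocks of slice $2$ outside the anchor. A solution $(U,V)$ gives the $r$ *core terms*
$$U_s\otimes V_s\otimes(z_1+s\,z_2),\qquad s\in[r], \tag{5}$$
whose sum agrees with $S_0$ outside the hidden blocks.

**Links.** We now add slices $\theta=3,4,\dots$, called *links*. Each link $\theta$ has a *parent* slice $\bar\theta<\theta$, and is attached to a row block, a column block, or both. For each hidden block, say in position $(p,q)$ of slice $k\in\{1,2\}$, we create thirty links.

- There are three *relays*, with parent $k$. If $p>3$, they are attached only to row block $p$. Otherwise $q>3$, and they are attached only to column block $q$.
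- Each relay is the parent of nine *leaves*. These are attached to both row block $p$ and column block $q$.

The leaves will hide a block of their parent. The relays ensure that slices $1$ and $2$ cannot be altered on the anchor. There are $O(1)$ links in all.

Put
$$\alpha_\theta=(1,\theta,\theta^2),\qquad\beta_\theta=(1,\theta^3,\theta^6),\qquad G_\theta=2mI_m+E_\theta,$$
where the $E_\theta$ are the $m\times m$ sign matrices of Lemma A.4. The singular values of $G_\theta$ lie in $[m,3m]$. The choice of signs matters only for the Kruskal ranks.

By Vandermonde's determinant, any three of the $\alpha_\theta$ form a basis of $\mathbb R^3$, and so do any three of the $\beta_\theta$. The entries of $\alpha_\theta\otimes\beta_\theta$ are $1,\theta,\dots,\theta^8$, so any nine of these form a basis of $\mathbb R^3\otimes\mathbb R^3$.

If $\theta$ is attached to a row block, define for $i\in[m]$
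$$a_{\theta i}=(G_\theta)_i\otimes\alpha_\theta\ \text{ (placed in that block)},\qquad g_{\theta i}=z_\theta+i\,z_{\bar\theta}.$$
If $\theta$ is attached to a column block, define for $j\in[m]$
$$b_{\theta j}=(G_\theta)_j\otimes\beta_\theta\ \text{ (placed in that block)},\qquad h_{\theta j}=z_\theta+(m+j)\,z_{\bar\theta}.$$
Sums below run over the vectors that are defined. Let $\mathcal A_\theta=\operatorname{span}_i a_{\theta i}$ and $\mathcal B_\theta=\operatorname{span}_j b_{\theta j}$. Distinct links satisfy $\mathcal A_\theta\cap\mathcal A_{\theta'}=0$ and $\mathcal B_\theta\cap\mathcal B_{\theta'}=0$. The vectors $z_1+sz_2$, $g_{\theta i}$ and $h_{\theta j}$ are pairwise non-parallel.

Finally, add a new column $f_{\theta i}$ for each $a_{\theta i}$ and a new row $e_{\theta j}$ for each $b_{\theta j}$. We use the same symbols for their unit vectors, and set
$$T=S_0+\sum_{\theta,i}a_{\theta i}\otimes f_{\theta i}\otimes g_{\theta i}+\sum_{\theta,j}e_{\theta j}\otimes b_{\theta j}\otimes h_{\theta j}. \tag{6}$$
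Let $R$ be $r$ plus the number of new rows and new columns. Then $n\le R=O(n)$.

We prove three lemmas about this construction. The first verifies hypothesis 1 of Lemma 3.3.

**Lemma 3.4.** *The matrices $b_{\theta j}\otimes h_{\theta j}$ are linearly independent, and every rank one matrix in their span is a multiple of one of them. The same holds for the matrices $a_{\theta i}\otimes g_{\theta i}$.*

*Proof.* Let $Y_\theta$ be the operator on $\mathcal B_\theta$ with $Y_\theta b_{\theta j}=(m+j)b_{\theta j}$. A nontrivial combination has the form
$$w=\sum_\theta\big(y_\theta\otimes z_\theta+Y_\theta y_\theta\otimes z_{\bar\theta}\big),\qquad y_\theta\in\mathcal B_\theta,$$
with some $y_\theta\ne0$. Take the largest such $\theta$. The $z_\theta$-component of $w$ is $y_\theta$, so $w\ne0$.

Suppose $w$ has rank one. Then all its components are multiples of $y_\theta$. If there were a second largest index $\theta'$ with $y_{\theta'}\ne0$, the $z_{\theta'}$-component would be $y_{\theta'}$ or $y_{\theta'}+Y_\theta y_\theta$. Either way $y_{\theta'}\in\mathcal B_\theta\cap\mathcal B_{\theta'}=0$, a contradiction. So only $y_\theta$ is nonzero, and it is an eigenvector of $Y_\theta$. It is therefore a multiple of some $b_{\theta j}$. The second statement is proved in the same way. ∎

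A *correction* is a choice of vectors $u_{\theta j}$ on the old rows and $v_{\theta i}$ on the old columns. Its *value* is $\Delta=\sum_\theta\Delta_\theta$, where
$$\Delta_\theta=\sum_ia_{\theta i}\otimes v_{\theta i}\otimes g_{\theta i}+\sum_ju_{\theta j}\otimes b_{\theta j}\otimes h_{\theta j}.$$
The correction is *clean* if every slice $\theta\ge3$ of $\Delta$ vanishes.

**Lemma 3.5.** *The value of a clean correction is supported on the hidden blocks. Every tensor $\Delta$ supported on the hidden blocks is the value of exactly one correction, and the vectors of this correction have length at most $\mathrm{poly}(m)\|\Delta\|$.*

*Proof.* We impose the vanishing of the slices from the leaves upward.

Let $\theta$ be a leaf attached to $(p,q)$. Slice $\theta$ of $\Delta$ is
$$\sum_ia_{\theta i}\otimes v_{\theta i}+\sum_ju_{\theta j}\otimes b_{\theta j}. \tag{7}$$
If this vanishes, both sums lie in $\mathcal A_\theta\otimes\mathcal B_\theta$. So it vanishes exactly when $u_{\theta j}=\sum_i\xi_{ij}a_{\theta i}$ and $v_{\theta i}=-\sum_j\xi_{ij}b_{\theta j}$ for a matrix $\xi$, which is then unique. In that case
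$$\Delta_\theta=\sum_{i,j}(m+j-i)\,\xi_{ij}\;a_{\theta i}\otimes b_{\theta j}\otimes z_{\bar\theta}. \tag{8}$$
Since $m+j-i\ge1$, the leaf adds an arbitrary element of $\mathcal A_\theta\otimes\mathcal B_\theta$ to its parent slice, each in exactly one way. For the nine leaves of a relay, the direct sum of these spaces is the space of all matrices on block $(p,q)$.

Next let $\theta$ be a relay, attached for instance to row block $p$. Slice $\theta$ of $\Delta$ is $\sum_ia_{\theta i}\otimes v_{\theta i}$ plus the contribution of its leaves. It can vanish exactly when all the $v_{\theta i}$ are supported on column block $q$, and the leaves are then determined. The relay adds $\sum_i i\,a_{\theta i}\otimes v_{\theta i}$ to its parent slice. This is an arbitrary element of $\mathcal A_\theta\otimes\mathbb R^n$ on block $(p,q)$, obtained in exactly one way. For the three relays of a hidden block, the direct sum of these spaces is again the space of all matrices on the block. Relays attached to a column block are treated symmetrically.

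Distinct hidden blocks are disjoint, which proves the statements about support and uniqueness. To recover the correction from $\Delta$, we invert the matrices $G_\theta$ and some fixed Vandermonde matrices a bounded number of times, and divide by positive integers. This gives the bound on lengths. ∎

The third lemma verifies hypothesis 2 of Lemma 3.3.

**Lemma 3.6.** *Let $\Delta$ be the value of any correction, and suppose that $S_0-\Delta$ has an $r$-term decomposition. Then the correction is clean, and the decomposition consists of the core terms (5) of a solution $(U,V)$.*

*Proof.* Write slice $k$ of $S_0-\Delta$ as $UD_kV^{\mathsf T}$ with $D_k$ diagonal. Let $U_*$ and $V_*$ be the first $r$ rows of $U$ and $V$.

Only relays contribute to slices $1$ and $2$ of $\Delta$. For a relay $\theta$, the tensor $\Delta_\theta$ vanishes on the anchor. Hence
$$U_*D_1V_*^{\mathsf T}=I_r,\qquad U_*D_2V_*^{\mathsf T}=\Lambda.$$
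So $U_*,V_*,D_1$ are invertible, and we may rescale so that $D_1=I$. Then $U_*D_2U_*^{-1}=\Lambda$, which has distinct eigenvalues. After reordering and rescaling, we get $U_*=V_*=I$ and $D_2=\Lambda$. Consequently, for $\theta\ge3$, slice $\theta$ of $-\Delta$ equals the diagonal matrix $D_\theta$ on the anchor. If it vanishes there, it vanishes everywhere.

Let $\theta$ be a leaf, and write $\alpha=\alpha_\theta$ and $\beta=\beta_\theta$. Divide the anchor into $3\times3$ cells according to the factor $\mathbb R^3$. By (7), each diagonal cell of $D_\theta$ has the form $\alpha y^{\mathsf T}+y'\beta^{\mathsf T}$. Its off-diagonal entries vanish, so
$$y_l/\beta_l=-y'_k/\alpha_k\qquad\text{for all }k\ne l\text{ in }\{1,2,3\}.$$
These six equations connect all six ratios, so the equality also holds for $k=l$. The cell is therefore zero. Thus $D_\theta=0$, and slice $\theta$ of $\Delta$ vanishes.

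By (8), $\Delta_\theta$ is now supported on a block outside the anchor, for every leaf $\theta$. So the slices of the relays vanish on the anchor, and hence everywhere. The correction is clean. By Lemma 3.5, $UV^{\mathsf T}$ agrees with $S_0$ on the known blocks. ∎

### 3.3 Completing the proof

*Proof of Theorem 2.7.* We use the tensor (6). Its format, the bounds on $R$, and property (i) follow from the construction and Lemma 3.2.

**The bijection.** We apply Lemma 3.3 twice. First fix arbitrary vectors $v_{\theta i}$ on the old columns, and take
$$S=S_0-\sum a_{\theta i}\otimes v_{\theta i}\otimes g_{\theta i},\qquad \{w_j\}=\{b_{\theta j}\otimes h_{\theta j}\},\qquad\mathcal C=\{z_1+sz_2\}.$$
Lemmas 3.4 and 3.6 give the hypotheses. Let $\mu$ be the number of new rows. We conclude that every $(\mu+r)$-term decomposition of $S+\sum e_{\theta j}\otimes b_{\theta j}\otimes h_{\theta j}$ consists of terms $(e_{\theta j}+u_{\theta j})\otimes b_{\theta j}\otimes h_{\theta j}$ and the core terms of a solution. In particular, its terms are nonzero and its third factors are $\mathcal C\cup\{h_{\theta j}\}$.

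Since the $v_{\theta i}$ were arbitrary, this is hypothesis 2 for a second application. This time the first two modes are exchanged, the adjoined slices are the $a_{\theta i}\otimes g_{\theta i}$, and the base tensor is $S_0+\sum e_{\theta j}\otimes b_{\theta j}\otimes h_{\theta j}$. It follows that every $R$-term decomposition of $T$ has the form
$$\sum_sU_s\otimes V_s\otimes(z_1+sz_2)+\sum_{\theta,i}a_{\theta i}\otimes(f_{\theta i}+v_{\theta i})\otimes g_{\theta i}+\sum_{\theta,j}(e_{\theta j}+u_{\theta j})\otimes b_{\theta j}\otimes h_{\theta j}, \tag{9}$$
where $(U,V)$ is a solution.

The expression (9) sums to $T$ exactly when the value of the correction is $S_0$ minus the core terms. By Lemma 3.5, each solution has exactly one such correction. Different solutions have different core terms. Together with Lemma 3.2, this gives the bijection.

**Property (iii).** The entry in row $s$, column $s$ and slice $1$ equals $1$ in the $s$th core term. It equals $0$ in every other term of (9), because relay terms vanish on the anchor and leaf terms vanish in slice $1$. So a matching of two decompositions at distance less than $1$ pairs their $s$th core terms for every $s$. Moreover, the entry $U_{\iota s}$ appears in position $(\iota,s,1)$ of the $s$th core term. Now use Lemma 3.2(a).

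**Property (ii).** Take the factor matrices displayed in (9). They are bounded by Lemmas 3.2(b) and 3.5. The columns of $C$ are pairwise non-parallel integer vectors of length $O(R)$. Any two of them have Gram determinant at least $1$, which gives the bound for $C$.

Let $k=\lfloor\delta_0m\rfloor$ be as in Lemma A.4. Consider a combination of at most $k$ columns of $A$ whose norm is $\varepsilon$. Call a quantity *small* if it is at most $\mathrm{poly}(R,H)\varepsilon$. We must show that all the coefficients are small.

The new rows show that the coefficients of the columns $e_{\theta j}+u_{\theta j}$ are small. After discarding these columns, we are left with a small vector
$$Uy_0+\sum_\theta(G_\theta y_\theta)\otimes\alpha_\theta,$$
where the summand for $\theta$ is placed in its row block. The vectors $y_0,y_\theta$ have at most $k$ nonzero entries in total.

Consider one of the first three row blocks, and its rows $(i,1)\in[m]\times[3]$. For all but at most $k$ values of $i$, neither $Uy_0$ nor the parts $2mI_m$ of the $G_\theta$ contribute to this row. On the remaining rows we see $\sum_\theta E_\theta y_\theta$, summed over the links attached to the block. By Lemma A.4, these $y_\theta$ are small. Since $U$ begins with $I_r$, it follows that $y_0$ is small. After discarding $Uy_0$, the same argument applies to each remaining row block.

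Thus $\text{K-rank}_\tau(A)\ge k\ge\delta R$ for an absolute constant $\delta>0$. The proof for $B$ is identical. ∎

### 3.4 The Compression Lemma

We now prove Lemma 3.2. A *program* is a sequence of additions and multiplications of square matrices of one size, starting from the inputs and from constant $0/1$ matrices. We write $F\circ G$ for the entrywise product.

**Lemma 3.7.** *Let $n_0=2^{d^2}$. For $n_0\times n_0$ matrices, there are programs of length $2^{O(d)}$ computing $F\circ G$, and computing any fixed permutation of the entries of $F$. If the input entries have size at most $H\ge1$, then all intermediate entries have size at most $n_0H^2$.*

*Proof.* Let $K=2^d$, and index rows and columns by $\mathbb Z_K^d$.

*Changes of index.* Let $\psi,\psi':\mathbb Z_K^2\to\mathbb Z_K$ be any maps, applied coordinate by coordinate. We claim that the matrix $(x,y)\mapsto F(\psi(x,y),\psi'(x,y))$ can be computed in $O(dK^2)$ steps. Let $P^k_{ab}$ act as the matrix unit $e_ae_b^{\mathsf T}$ on coordinate $k$, and as the identity on the other coordinates. The map
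$$F\mapsto\sum_{a,b\in\mathbb Z_K}P^k_{a,\psi(a,b)}\,F\,P^k_{\psi'(a,b),b}$$
performs the substitution in coordinate $k$. Apply it for $k=1,\dots,d$.

*Behrend's colouring.* View $v\in\mathbb Z_K^d$ as an element of $\{0,\dots,K-1\}^d$. Its *colour* consists of $\|v\|^2$ and the set of $k$ with $v_k\ge K/2$. There are at most $2^ddK^2$ colours. Suppose that $u,u',v$ have the same colour and $u+u'\equiv2v\pmod K$. Each coordinate of $u+u'-2v$ has absolute value less than $K$, so $u+u'=2v$ over the integers. The three norms are equal, so $u=u'=v$.

*Entrywise product.* Fix a colour. Let $F'$ and $G'$ be obtained from $F$ and $G$ by zeroing the columns of all other colours. This is a multiplication by a diagonal matrix. Compute
$$X(x,y)=F'(y,y-x),\qquad Y(y,z)=G'(y,z-y),\qquad Z(x,v)=(XY)(x-v,x+v).$$
Then
$$Z(x,v)=\sum_yF'(y,\,v+y-x)\;G'(y,\,v-y+x).$$
If $v$ has the chosen colour, only $y=x$ can contribute, so $Z(x,v)=F(x,v)G(x,v)$. Keep the columns of $Z$ of this colour, and add the results over all colours. The total length is $2^{O(d)}$.

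*Permutations.* A position in the matrix is a string of $2d^2$ bits. By Fact A.3, it suffices to compose $O(d^2)$ permutations, each of which changes only one fixed bit. Such a permutation sends $F$ to $W\circ F+W'\circ\widetilde F$. Here $W$ and $W'$ are complementary $0/1$ matrices, and $\widetilde F$ is obtained by flipping that bit in every position. Since $\widetilde F$ is a row or column permutation of $F$, it costs one multiplication.

Every intermediate entry is zero, one, an input entry, or a sum of at most $n_0$ products of two such numbers. ∎

*Proof of Lemma 3.2.* We will use the following reformulation of a system twice. Give each occurrence of an unknown its own *slot*, allowing some slots to be unused. Let $\pi_0$ cyclically permute the slots of each unknown and fix the unused slots. For $k=1,2,3$, let $\pi_k$ exchange the left-hand slot of each gate with the $k$th slot on its right-hand side. Solutions then correspond bijectively to assignments $(Z_a)$ to the slots such that
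$$Z_a=Z_{\pi_0a}\ \ (\text{all }a),\qquad Z_a=\Gamma_a\ \ (a\in O_0),\qquad Z_a=Z_{\pi_1a}Z_{\pi_2a}+Z_{\pi_3a}\ \ (a\in O_1). \tag{10}$$
Here $O_1$ is the set of left-hand slots of gates. The set $O_0$ consists of the slots of the constant equations, and of the unused slots, for which $\Gamma_a=0$.

Note also that an equation between two programs, or between a program and a constant, can be written as a system of proportional length. We introduce an unknown for each constant and each intermediate matrix. With the constants $0$ and $I$, sums, products and equalities are all gates. The added unknowns are determined by the inputs.

**Step 1: slots as entries.** Let $d$ be least with $4^{d^2}\ge4N$. Then $d=O(\sqrt{\log N})$ and $\sqrt N\le n_0\le\sqrt N\,2^{O(d)}$. Take the slots of $\Sigma$ to be the entries of one unknown $n_0\times n_0$ matrix. The conditions (10) involve only permutations of entries, sums and entrywise products. The restrictions to $O_0$ and $O_1$ are entrywise products with $0/1$ matrices. By Lemma 3.7, we obtain an $n_0\times n_0$ system $\Sigma_1$ with $N_1=2^{O(d)}$ equations.

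**Step 2: slots as diagonal blocks.** Let $o=6N_1$, and take $\mathbb Z_o$ as the set of slots of $\Sigma_1$. Put $n=o^2n_0$. Consider an unknown $n\times n$ matrix $Z$ with $n_0\times n_0$ blocks $Z[(a,i),(b,j)]$, where $a,b,i,j\in\mathbb Z_o$. Require $Z$ to commute with three matrices: the shift $(a,i)\mapsto(a,i+1)$, the coordinate projection onto $\{i=0\}$, and the coordinate projection onto $\{i=a\}$.

If $i\ne j$, these conditions give $Z[(a,i),(b,j)]=Z[(a,0),(b,j-i)]=0$. If $a\ne b$, they give $Z[(a,i),(b,i)]=Z[(a,a),(b,a)]=0$. So they hold exactly when $Z$ is block diagonal and its block at $(a,i)$ is a matrix $Z_a$ independent of $i$.

For such $Z$, a permutation of the slots is a conjugation by a permutation matrix. The slotwise product is the matrix product. Restriction to a set of slots is multiplication by a diagonal $0/1$ matrix. We impose the constants only on the blocks with $i=0$, so that each appears once. Thus (10) and the commutation conditions form an $n\times n$ system $\Sigma_2$ with $O(1)$ equations.

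**Step 3: completion.** A row block of $U$ is a triple $(P_1,P_2,P_3)$ of $n\times n$ matrices. A column block of $V^{\mathsf T}$ is a triple $(Q_1,Q_2,Q_3)$. The corresponding block of $UV^{\mathsf T}$ is $\sum_kP_kQ_k$. Any member of a triple can be prescribed, through the product with an anchor block.

In the triples below, the members shown as $0$, $\pm I$ or $\Gamma$ are prescribed in this way. The other members are free, and are shown with their intended values. Create the row $\mathsf r_0=(I,-I,0)$ and the column $\mathsf c_0=(0,I,-I)$. For each unknown $X$ of $\Sigma_2$, create the rows and columns
$$\begin{aligned}\mathsf r_1(X)&=(I,0,X),&\mathsf r_2(X)&=(I,X,X),&\mathsf r_3(X)&=(0,I,X),\\ \mathsf c_1(X)&=(X,0,-I),&\mathsf c_2(X)&=(X,X,-I),&\mathsf c_3(X)&=(X,-I,0).\end{aligned}$$
Prescribe the value zero for the products
$$\mathsf r_2\mathsf c_0,\quad \mathsf r_0\mathsf c_2,\quad \mathsf r_1\mathsf c_1,\quad \mathsf r_2\mathsf c_1,\quad \mathsf r_2\mathsf c_3,\quad \mathsf r_1\mathsf c_2,\quad \mathsf r_3\mathsf c_2 .$$
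Each of these is the difference of two free members. Together they say that all eight free members are equal.

For each gate $X_d=X_aX_b+X_c$, create the row $\mathsf r=(I,X_a,X_d)$ and the column $\mathsf c=(X_c,X_b,-I)$. Prescribing zero for
$$\mathsf r\,\mathsf c_3(X_a),\qquad \mathsf r\,\mathsf c_1(X_d),\qquad \mathsf r_1(X_c)\,\mathsf c,\qquad \mathsf r_3(X_b)\,\mathsf c$$
gives their free members the intended values. The condition $\mathsf r\,\mathsf c=0$ is then the gate. For each equation $X=\Gamma$, create the row $(I,0,\Gamma)$ and prescribe zero for its product with $\mathsf c_1(X)$.

The resulting problem has $O(1)$ blocks. Each of the three steps is a bijection on solutions, keeps every entry of a solution in a fixed position, and copies every constant once. In the last step these entries appear in the rows $\mathsf r_1(X)$ of $U$. Only Step 1 increases the size of the entries, and Lemma 3.7 bounds the increase. This proves (a), (b) and (c). ∎

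## 4 The Worst-Case Stability Exponent

*Proof of Theorem 2.5.* Consider the equations
$$x_{i+1}=x_i^3\quad(0\le i<N),\qquad x_N=t^{L}.$$
Add an unknown for each square $x_i^2$, and one unknown equal to $0$. This gives a scalar system with $2N+2$ equations. Cubing is a bijection of $\mathbb R$, so the system has exactly one real solution. That solution has $x_0=t$ and is $1$-bounded for $|t|\le1$. Only one constant depends on $t$. All the assertions now follow from Theorem 2.7. ∎

For the upper bounds we must remove the dependence on the format. The following observation is essentially Claim B.1 of [BCV13].

**Lemma 4.1.** *Suppose that $T\ne0$ has finitely many $R$-term decompositions, and let $[A\ B\ C]$ be one of them. Then its terms are nonzero, and $B\odot C$, $A\odot C$ and $A\odot B$ have independent columns. Hence the column spaces of $A,B,C$ are determined by $T$.*

*Proof.* A zero term would allow us to split a nonzero term in infinitely many ways. If $\sum_s\gamma_sB_s\otimes C_s=0$ with $\gamma\neq0$, then replacing each $A_s$ by $A_s+\gamma_su$ gives infinitely many decompositions as $u$ varies. So $B\odot C$ has independent columns, and the flattening $A(B\odot C)^{\mathsf T}$ of $T$ has the same column space as $A$. The other modes are symmetric. ∎

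*Proof of Theorem 2.6.* Let $\mathcal D=[A\ B\ C]$ be the unique decomposition of $T$. Let $\mathcal D'=[A'\ B'\ C']$ be $\rho$-bounded, with error $\varepsilon=\|T-T'\|$. Constants in this proof may depend on $T$ and $\rho$.

The $\rho$-bounded triples form a compact set. On it, $\operatorname{dist}(\mathcal D,\mathcal D')$ is continuous and vanishes wherever $\varepsilon$ does. So it suffices to prove (2) when the distance is below a fixed small threshold. In that case we reorder and rescale the terms of $\mathcal D'$ so that
$$\langle B'_s,B_s\rangle=\|B_s\|^2,\qquad\langle C'_s,C_s\rangle=\|C_s\|^2, \tag{11}$$
and $(A',B',C')$ lies in a small neighbourhood of $(A,B,C)$.

Let $\bar A,\bar B,\bar C$ be the orthogonal projections of $A',B',C'$ onto the column spaces of $A,B,C$. Projecting the first mode of $T'-T$ onto the orthogonal complement of the column space of $A$ gives
$$\|(A'-\bar A)(B'\odot C')^{\mathsf T}\|\le\varepsilon.$$
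By Lemma 4.1 and continuity, the least singular value of $B'\odot C'$ is bounded below. Hence $\|A'-\bar A\|=O(\varepsilon)$, and likewise in the other two modes.

The triple $(\bar A,\bar B,\bar C)$ still satisfies (11). It ranges over an affine space of dimension at most $3R^2$. On this space consider the polynomial
$$F=\big\|[\bar A\ \bar B\ \bar C]-T\big\|^2,$$
of degree at most $6$. The projections fix $T$ and do not increase norms, so $F\le\varepsilon^2$ at our triple. By uniqueness and (11), $F$ has finitely many zeros, one of which is $(A,B,C)$. Fact A.1 now gives
$$\|(\bar A,\bar B,\bar C)-(A,B,C)\|=O\big(\varepsilon^{2/(5^{3R^2}+1)}\big).$$
The same bound therefore holds for $\operatorname{dist}(\mathcal D,\mathcal D')$, which proves the theorem. ∎

*Proof of Corollary 2.8.* By Lemma 4.1, all the decompositions have their factors in three fixed spaces of dimension at most $R$. Their factor matrices form a real algebraic set defined by cubics in at most $3R^2$ variables. The decomposition is constant on each connected component, so Fact A.2 gives the upper bound.

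For the examples, apply Theorem 2.7 to two systems. The system $x_i=x_i^2$ $(i\in[N])$ has $2^N$ solutions. The system $x_0=2$, $x_{i+1}=x_i^2$ $(0\le i<N)$ has one solution, with $x_N=2^{2^N}$. ∎

## 5 Identifiable Mixtures that are not Polynomially Identifiable

To turn the tensors $T_t$ into probability distributions, we change basis in each mode so that all the factors become positive. An invertible change of basis preserves uniqueness.

*Proof of Theorem 2.9.* Use the factor matrices (9) of $\mathcal D_t$. Let $\rho=\mathrm{poly}(R)$, with $\rho\ge1$, bound their entries for all $|t|\le1$.

**Making the factors positive.** Let $n_1$ be the number of rows, and put $\omega=\rho n_1+1$. Let $\varphi$ be the vector equal to $\omega^2$ on the new rows, to $\omega$ on the first $r$ old rows, and to $1$ elsewhere. We claim that $\langle\varphi,a\rangle\ge1$ for every column $a$ of the first factor matrix. For $U_s$ the value is at least $\omega-\rho n_1$. For $e_{\theta j}+u_{\theta j}$ it is at least $\omega^2-\omega\rho n_1$. The vector $a_{\theta i}$ lies in a single block, and the columns of $G_\theta$ have sum at least $m$. This proves the claim.

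The matrix $I+2\rho\,\mathbf 1\varphi^{\mathsf T}$ therefore sends each of these columns to a vector with entries between $1$ and $\mathrm{poly}(R)$. It does not depend on $t$. Both it and its inverse
$$I-\frac{2\rho\,\mathbf 1\varphi^{\mathsf T}}{1+2\rho\langle\varphi,\mathbf 1\rangle}$$
have norm $\mathrm{poly}(R)$. Treat the second mode in the same way, and the third mode with $\varphi=\mathbf 1$.

Let $T_t^+$ be the transformed tensor, and let $Z_t\in[1,\mathrm{poly}(R)]$ be the sum of its entries. Normalizing each factor to have sum one gives a model $\mathcal M_t$ with law $T_t^+/Z_t$. Its parameters are at least $1/\mathrm{poly}(R)$, and (3) still holds with a polynomial $\tau$. The model is identifiable, since its law has a unique decomposition and each term determines its weight and its three marginals.

**The lower bound.** Let $0<t\le1/2$. By Theorem 2.5(b), both $|Z_t-Z_0|$ and the total variation distance between the laws of $\mathcal M_t$ and $\mathcal M_0$ are at most $\mathrm{poly}(R)\,t^L$.

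Suppose the parameters of the two models agree to within $\eta'$ after relabelling. Undoing the normalization and the changes of basis gives
$$t\le\operatorname{dist}(\mathcal D_t,\mathcal D_0)\le\mathrm{poly}(R)\,(\eta'+t^L).$$
For large $N$ we have $\mathrm{poly}(R)\,t^L\le t/2$. So there is $\kappa=\mathrm{poly}(R)$, with $\kappa\ge2$, such that the models are $(t/\kappa)$-far and their laws are within $\kappa t^L$ in total variation.

Let $\mathcal M=\mathcal M_0$. Given $\eta\le\kappa^{-3}$, take $t=\kappa\eta$, so that $t\le\eta^{2/3}\le1/2$. Then $\mathcal M_t$ is $\eta$-far from $\mathcal M$, and the total variation distance is at most $\eta^{(2L-1)/3}\le\eta^{L/2}$. Success probability $2/3$ requires total variation distance at least $1/3$ between the two sample distributions. This takes at least $\frac13\eta^{-L/2}$ samples.

**The upper bound.** Fix a model whose law has a unique decomposition. Its weights are positive by Lemma 4.1. Weights and marginals are locally Lipschitz functions of the terms, so the decomposition of an $\eta$-far model is at distance $\Omega(\eta)$. All models give $1$-bounded decompositions. By Theorem 2.6, the two laws differ by $\Omega(\eta^\lambda)$ in Frobenius norm, where $\lambda=5^{3R^2}$.

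The empirical law of $\nu$ samples has expected squared Frobenius error at most $1/\nu$. Comparing it with the law of the given model therefore succeeds with $\nu=O(\eta^{-2\lambda})$. ∎

## 6 Discussion and Open Problems

Uniqueness, boundedness and robust Kruskal rank $\Omega(R)$ in two modes do not together imply polynomial identifiability. So robust versions of uniqueness theorems, such as that of [BCV13], cannot come from a general principle that converts uniqueness into polynomial stability. We leave two gaps.

First, our bounds on $\log\operatorname{se}(R)$ differ by a factor $2^{O(\sqrt{\log R})}$. The loss comes from the compression lemma. The passage from completion to tensors loses only a constant factor.

**Question 6.1.** Is $\operatorname{se}(R)=2^{\Theta(R^2)}$?

Second, our constant $\delta$ is small, and our third factor matrix has Kruskal rank two. The exponent equals $1$ under (1), and we do not know how quickly it grows below that threshold.

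**Question 6.2.** What is the largest stability exponent of a unique decomposition with $k_A+k_B+k_C=2R+2-s$? Is it bounded by a function of $s$ alone?

## A Auxiliary Facts and Lemmas

**Fact A.1 [Gwo99].** *Let $F:\mathbb R^k\to\mathbb R$ be a polynomial of degree at most $D\ge2$ with an isolated zero at the origin. Then there is $c>0$ such that $|F(y)|\ge c\|y\|^{(D-1)^k+1}$ near the origin.*

**Fact A.2 [Mil64].** *The common zero set in $\mathbb R^k$ of polynomials of degree at most $D$ has at most $D(2D-1)^{k-1}$ connected components.*

**Fact A.3 [Ben65].** *Every permutation of $\{0,1\}^k$ is a product of $2k-1$ permutations, each of which preserves all but one of the $k$ coordinates.*

**Lemma A.4.** *For every integer $c\ge1$ there is $\delta_0>0$ with the following property. For all large $m$, with $k=\lfloor\delta_0m\rfloor$, there are matrices $E_1,\dots,E_c\in\{\pm1\}^{m\times m}$ such that every submatrix of $(E_1|\cdots|E_c)$ with $m-k$ rows and $k$ columns has $\sigma_k\ge1$.*

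*Proof.* Choose the signs independently and uniformly. By [Ver12, Theorem 5.39], there are absolute constants $c_1,c_2>0$ such that, for each $y\ge0$, a fixed submatrix satisfies
$$\sigma_k\ge\sqrt{m-k}-c_1\sqrt k-y$$
with probability at least $1-2e^{-c_2y^2}$. Take $y=\sqrt m/2$. For small $\delta_0$ and large $m$, the right-hand side is at least $1$. The number of submatrices is
$$\binom{cm}{k}\binom mk\le\exp\big(O(\delta_0\log(ec/\delta_0))\,m\big).$$
For small enough $\delta_0$, a union bound completes the proof. ∎
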